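# The Two Penalties of the Primal-Dual Method of Multipliers: Convergence Region and Optimal Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual method of multipliers (PDMM) has a primal penalty $\gamma_p$ and a dual penalty $\gamma_d$. It has been studied almost only on the curve $\gamma_p\gamma_d=1$, where it reduces to Peaceman–Rachford splitting. In this paper, we ask what happens in the rest of the parameter plane. Above the curve, the iterates of cyclic PDMM converge without averaging for all closed, proper and convex functions. For functions with strong convexity modulus $\mu>0$, not necessarily smooth, and for $\gamma_p\gamma_d\ge 1/4$, convergence is guaranteed if and only if $\gamma_p\gamma_d+2\mu\gamma_d^2(\gamma_p+\mu)>1$. This boundary is the same for every graph and for both the synchronous and cyclic schemes. Further, for distributed averaging on a regular graph, we give an exact spectral criterion for the fastest pair to lie on the curve. It holds for all but finitely many graphs of each degree. On other problems, pairs on either side of the curve can be polynomially faster than every pair on it.

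**Index Terms.** Distributed optimization, PDMM, Peaceman–Rachford splitting, convergence region, parameter selection.

## I. Introduction

Many tasks in sensor networks and machine learning are carried out by computing units that hold private data and exchange messages only with their neighbors. A standard model for such tasks is the convex problem

$$
\min_{x}\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad A_{ij}x_i+A_{ji}x_j=c_{ij}\quad\forall (i,j)\in\mathcal E \tag{1}
$$

over a graph $(\mathcal V,\mathcal E)$. The consensus problem is the case in which every constraint reads $x_i=x_j$.

Zhang and Heusdens [1] introduced PDMM for (1). Unlike the alternating direction method of multipliers (ADMM), it has two penalties on each edge. A matrix $P_{p,ij}$ penalizes violation of the constraint, and a matrix $P_{d,ij}$ penalizes disagreement between two copies of the multiplier. They proved an $O(1/K)$ bound for averaged iterates when $P_{d,ij}\succeq P_{p,ij}^{-1}$. For scalar penalties, this says $\gamma_p\gamma_d\ge1$. Their experiments on a grid produced two unexplained observations. Some pairs with $\gamma_p\gamma_d<1$ converged, although $\gamma_p=\gamma_d=0.5$ did not. Also, the fastest pair lay on the curve $\gamma_p\gamma_d=1$.

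The later analyses known to us keep only one penalty. Sherson, Heusdens and Kleijn [2] identified PDMM on the curve with Peaceman–Rachford splitting. They obtained convergence of the iterates under strict convexity and differentiability, and used an averaged iteration for general convex functions. The extensions to random activations, packet losses and inequality constraints [3]–[5] have the same one-penalty form. Enlarged parameter ranges under strong convexity are known for relaxed Peaceman–Rachford splitting [6], [7] and for the primal-dual hybrid gradient method [8]. They do not apply off the curve, where PDMM evaluates two different proximal maps of each function per update.

In this paper, we study the whole parameter plane. We first show that the strict inequality $P_{d,ij}\succ P_{p,ij}^{-1}$ gives last-iterate convergence of cyclic PDMM for general convex functions (Theorem 1). Our main result then locates the boundary of the convergence region for functions of modulus $\mu>0$. For $\gamma_p\gamma_d\ge1/4$, the exact condition is

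$$
\gamma_p\gamma_d+2\mu\gamma_d^2(\gamma_p+\mu)>1 \tag{2}
$$

(Theorem 2). This settles every $\gamma_d$ when $\gamma_p\ge\mu/2$. For $\gamma_p\gamma_d<1/4$ we do not obtain the exact boundary. There (2) remains necessary, and our sufficient condition asks for a modulus at most 14% larger.

Further, we decide when the fastest pair lies on the curve. For averaging on a regular graph, the answer depends on two eigenvalues, one of which is the eigenvalue closest to zero (Theorem 3). On an irregular graph with $n+2$ nodes, a pair above the curve can gain a factor of order $\sqrt n$. On a quadratic problem with condition number $\kappa$, a pair below the curve can gain a factor of order $\kappa^{1/4}$.

The proof of Theorem 2 follows the multiplier approach of Zames and Falb [9], in a form suited to repeated nonlinearities [10]. Lessard, Recht and Packard [11] brought this approach to optimization. The new ingredient is an explicit multiplier that couples the two proximal points of a node and is tight on the boundary of (2).

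## II. Problem Setting

### A. Notation and assumption

The graph is connected and has at least one edge. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. We write $A_i$ for the matrix obtained by stacking the $A_{ij}$, $j\in\mathcal N_i$. Let $\epsilon_{ij}=1$ if $i<j$ and $\epsilon_{ij}=-1$ otherwise. Consensus corresponds to $A_{ij}=\epsilon_{ij}I$ and $c_{ij}=0$.

**Assumption 1.** Each $f_i$ is closed, proper and convex, and each $A_i$ has full column rank. There is a KKT pair, that is, a feasible $x^\star$ and edge multipliers $\delta^\star_{ij}=\delta^\star_{ji}$ with $\sum_{j\in\mathcal N_i}A_{ij}^T\delta_{ij}^\star\in\partial f_i(x_i^\star)$ for all $i$.

We say that (1) has *modulus* $\mu\ge0$ if every $f_i(x)-\frac\mu2\|A_ix\|^2$ is convex. For consensus, this means that $f_i$ is $\mu d_i$-strongly convex.

### B. Updating schemes

We use the form of PDMM in [1, Proposition 1]. Node $i$ receives a message $(x_j,\lambda_{j|i})$ from each neighbor and solves

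$$
\min_x\ f_i(x)+\sum_{j\in\mathcal N_i}\Big[\tfrac12\|A_{ij}x+A_{ji}x_j-c_{ij}\|^2_{P_{ij}}-\lambda_{j|i}^TA_{ij}x\Big] \tag{3}
$$

twice. The minimizer for $P_{ij}=P_{p,ij}\succ0$ is $x_i^+$, and the minimizer for $P_{ij}=P_{d,ij}^{-1}\succ0$ is $w_i^+$. Define

$$
\begin{aligned}
\lambda_{i|j}^+&=\lambda_{j|i}+P_{d,ij}^{-1}(c_{ij}-A_{ij}w_i^+-A_{ji}x_j),\\
g_{i|j}&=\lambda_{j|i}+P_{p,ij}(c_{ij}-A_{ij}x_i^+-A_{ji}x_j).
\end{aligned}
$$

The node sends $(x_i^+,\lambda_{i|j}^+)$ to node $j$. The vector $g_{i|j}$ is needed only for the analysis. The optimality conditions of (3) are

$$
\sum_jA_{ij}^Tg_{i|j}\in\partial f_i(x_i^+),\qquad \sum_jA_{ij}^T\lambda^+_{i|j}\in\partial f_i(w_i^+). \tag{4}
$$

In the *synchronous* scheme, all nodes use the messages of the previous iteration. In the *cyclic* scheme, the nodes update in the order of their labels and use the latest messages. The labeling is arbitrary. In $x^k$ and $\lambda^k$, the superscript counts iterations or sweeps, respectively.

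### C. Strands of messages

Fix a KKT pair. To a message from $i$ to $j$ we attach the error vectors

$$
\begin{aligned}
Y&=\epsilon_{ij}A_{ij}(x_i^+-x_i^\star),& G&=\epsilon_{ij}(g_{i|j}-\delta^\star_{ij}),\\
W&=\epsilon_{ij}A_{ij}(w_i^+-x_i^\star),& \Lambda&=\epsilon_{ij}(\lambda^+_{i|j}-\delta^\star_{ij}).
\end{aligned}
$$

An initial message has only $Y$ and $\Lambda$.

Each new message answers one message sent in the opposite direction. The messages on an edge therefore form chains, which we call *strands*. The synchronous scheme has two strands per edge. The cyclic scheme has one, which starts at the endpoint with the larger label. Number the messages of a strand by $n=0,1,2,\dots$ and drop the edge subscript. Then

$$
\begin{aligned}
G_n&=-\Lambda_{n-1}-P_p(Y_n-Y_{n-1}),\\
\Lambda_n&=-\Lambda_{n-1}-P_d^{-1}(W_n-Y_{n-1}).
\end{aligned}\tag{5}
$$

A *period* is one sweep or two synchronous iterations. Period $k$ produces messages $2k-1$ and $2k$ of every strand. Let the state $\xi^k$ list the pairs $(Y_{2k},\Lambda_{2k})$ of all strands. Then $\xi^{k+1}=T\xi^k$ for a map $T$ with $T0=0$. Since (3) is strongly convex, $T$ is defined on the whole state space, and all quantities computed in a period depend continuously on the state.

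## III. Convergence for General Convex Functions

In this section, we assume $P_{d,ij}\succ P_{p,ij}^{-1}$ on every edge. The quadratic form

$$
H(Y,\Lambda)=\|Y\|^2_{P_p}-2\langle Y,\Lambda\rangle+\|\Lambda\|^2_{P_d}
$$

is then positive definite. Summing it over a list of pairs defines a squared norm $\|\cdot\|_H^2$.

Let $u_n=Y_n-Y_{n-1}$ and $v_n=\Lambda_n+\Lambda_{n-1}$. Up to sign, these are the residuals $A_{ij}x_i^++A_{ji}x_j-c_{ij}$ and $\lambda^+_{i|j}-\lambda_{j|i}$. Let $\rho(\xi)$ list the pairs $(u_n,-v_n)$, $n=1,2$, generated from the state $\xi$. On each strand,

$$
T\xi-\xi=(u_1+u_2,\ v_2-v_1). \tag{6}
$$

Our first lemma is a two-trajectory version of [1, Lemmas 8 and 11].

**Lemma 1.** For all states $\xi,\xi'$,

$$
\|T\xi-T\xi'\|_H^2+\|\rho(\xi)-\rho(\xi')\|_H^2\le\|\xi-\xi'\|_H^2 .
$$

*Proof.* Expanding with (5) gives

$$
2\langle G_n,Y_n\rangle+2\langle\Lambda_n,W_n\rangle=H(Y_{n-1},\Lambda_{n-1})-H(Y_n,\Lambda_n)-H(u_n,-v_n).
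$$

Since (5) is linear, the identity also holds for the differences between two trajectories. By (4) and monotonicity of $\partial f_i$, its left side then has a nonnegative sum over the messages of any one update. Sum over the updates of a period. ∎

**Lemma 2.** There is a constant $C$ such that $\|\rho(\xi)\|_H\le C\|T\xi-\xi\|_H$ for all $\xi$.

*Proof.* By (5), $G_n-\Lambda_n=-(v_n+P_pu_n)$ and $Y_n-W_n=u_n+P_dv_n$. Apply monotonicity to the two inclusions in (4) and sum over a period. With $B=I+P_pP_d$, this gives

$$
\sum_{\text{strands}}\sum_{n=1}^2\big(\|u_n\|_{P_p}^2+\|v_n\|^2_{P_d}\big)\le-\sum_{\text{strands}}\big(u_1^TBv_1+u_2^TBv_2\big).
$$

The last summand equals $(u_1+u_2)^TBv_2-u_1^TB(v_2-v_1)$. The claim follows from (6) and the Cauchy–Schwarz inequality. ∎

**Theorem 1.** Let $P_{d,ij}\succ P_{p,ij}^{-1}$ on every edge.

1. The cyclic iterates $(x^k,\lambda^k)$ converge to a KKT pair.
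2. The even and odd synchronous iterates converge, and the mean of their limits is a KKT pair.
3. In both schemes, the squared residuals in period $k$ are $o(1/k)$.

*Proof.* Lemma 1 with $\xi'=0$ shows that $\xi^k$ is bounded and $\sum_k\|\rho(\xi^k)\|_H^2<\infty$. A cluster point $\xi^\infty$ satisfies $\rho(\xi^\infty)=0$, so it is a fixed point by (6). By Lemma 1, $\|\xi^k-\xi^\infty\|_H$ is nonincreasing. Hence $\xi^k\to\xi^\infty$, and all quantities computed in a period converge.

In the limit, the residuals vanish and $g_{i|j}=\lambda_{i|j}^+$. For the cyclic scheme, (4) then gives the KKT conditions.

For the synchronous scheme, call the two limits $(x',\lambda')$ and $(x'',\lambda'')$. For both orientations of each edge, $A_{ij}x_i'+A_{ji}x_j''=c_{ij}$ and $\lambda'_{i|j}=\lambda''_{j|i}$. Their mean is therefore primal and dual feasible. On such pairs, the duality gap is the convex function

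$$
p(x,\lambda)=\sum_i\Big[f_i(x_i)+f_i^*\Big(\sum_jA_{ij}^T\lambda_{i|j}\Big)-\tfrac12\sum_jc_{ij}^T\lambda_{i|j}\Big].
$$

Fenchel's equality gives $p(x',\lambda')=\sum_i\sum_j\langle\lambda'_{i|j},A_{ij}x_i'-c_{ij}/2\rangle=-p(x'',\lambda'')$. The gap at the mean is thus at most zero, so the mean is a KKT pair.

Finally, $\|\xi^{k+1}-\xi^k\|_H^2$ is summable by (6) and nonincreasing by Lemma 1. It is therefore $o(1/k)$, as in [12]. Lemma 2 transfers this rate to the residuals. ∎

The two synchronous limits can differ. Two nodes with $f_1=f_2=0$ and zero multipliers exchange their initial values forever.

## IV. The Convergence Region

### A. Parameter setting

From now on, $P_{p,ij}=\gamma_pI$ and $P_{d,ij}=\gamma_dI$. We write

$$
\alpha=\gamma_p,\qquad \beta=1/\gamma_d,\qquad t=\beta-\alpha .
$$

Thus $t>0$ below the curve, and (2) reads $\alpha\beta+2\mu(\alpha+\mu)>\beta^2$. We first show that (2) is necessary.

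**Proposition 1.** Let $\mu\ge0$ and suppose that (2) fails. On every graph, there are a scalar consensus problem of modulus $\mu$ and an initialization for which $x^k$ converges under neither scheme.

*Proof.* Let $f_1(x)=\mu d_1x^2/2$, and let all other $f_j$ be the indicator function of $\{0\}$. Take $(x^\star,\delta^\star)=(0,0)$. If node 1 receives $(0,\Lambda)$ on every edge, it sends

$$
Y'=-\frac{\Lambda}{\mu+\alpha},\qquad\Lambda'=-\frac{\mu\Lambda}{\mu+\beta}.
$$

Each neighbor has $Y=W=0$. By (5), it answers $(0,\beta Y'-\Lambda')=(0,\vartheta\Lambda)$, where

$$
\vartheta=\frac{\mu}{\mu+\beta}-\frac{\beta}{\mu+\alpha}=-1+\frac{\alpha\beta+2\mu(\alpha+\mu)-\beta^2}{(\mu+\alpha)(\mu+\beta)}\le-1 .
$$

Starting from $\Lambda=1$, the value of $x_1$ at its first update in period $k$ is $-\vartheta^{k-1}/(\mu+\alpha)$. ∎

If $\vartheta<-1$, nonsmoothness is inessential. Replacing the indicators by sufficiently steep quadratics perturbs the linear map $T$ only slightly, so an eigenvalue stays outside the unit disc. For $\mu=0$, the proposition shows that Theorem 1 is sharp for scalar penalties.

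For sufficiency, we impose the following condition.

**Condition 1.** We have $\mu>0$, and one of the following holds:

- (a) $\gamma_p\gamma_d\ge1/4$ and (2) holds;
- (b) $\gamma_p\gamma_d<1/4$ and $5\mu\gamma_d+6\gamma_p\gamma_d>4$.

### B. Constructing an inequality

Below the curve, $H$ is indefinite and Lemma 1 gives no bound. We instead compare the point $x_i^+$ with the subgradients at the current and previous points $w_i^+$, and vice versa.

For $n\ge1$, let $\hat G_n=G_n-\mu Y_n$ and $\hat\Lambda_n=\Lambda_n-\mu W_n$. Set $\hat G_n=\hat\Lambda_n=0$ for $n\le0$. For $h\in[0,1/2]$, define on each strand

$$
Q_N=\sum_{n=1}^N\Big[\big\langle\hat G_n-h\hat\Lambda_n-h\hat\Lambda_{n-2},Y_n\big\rangle+\big\langle\hat\Lambda_n-h\hat G_n-h\hat G_{n-2},W_n\big\rangle\Big]. \tag{7}
$$

**Lemma 3.** If (1) has modulus $\mu$, then $\sum_{\text{strands}}Q_{2K}\ge0$ for every $K\ge1$.

*Proof.* The function

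$$
\hat f_i(e)=f_i(x_i^\star+e)-f_i(x_i^\star)-\sum_j\langle\delta_{ij}^\star,A_{ij}e\rangle-\tfrac\mu2\|A_ie\|^2
$$

is convex and has minimum value $0$ at $e=0$. Thus $\hat f_i\ge0$ and $\hat f_i^*\ge0$. By (4), it has the subgradient $\sum_j\epsilon_{ij}A_{ij}^T\hat G$ at $x_i^+-x_i^\star$, and the subgradient $\sum_j\epsilon_{ij}A_{ij}^T\hat\Lambda$ at $w_i^+-x_i^\star$.

Follow one update of node $i$ through periods $k=1,\dots,K$. In the synchronous scheme, treat its odd and even updates separately. Let $\phi_k\ge0$ be the sum of $\hat f_i$ at the two points, and let $\psi_k\ge0$ be the sum of $\hat f_i^*$ at the two subgradients. With superscripts denoting periods, Fenchel's equality and inequality give

$$
\begin{aligned}
\sum_j\big[\langle\hat G^k,Y^k\rangle+\langle\hat\Lambda^k,W^k\rangle\big]&=\phi_k+\psi_k,\\
\sum_j\big[\langle\hat\Lambda^l,Y^k\rangle+\langle\hat G^l,W^k\rangle\big]&\le\phi_k+\psi_l .
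\end{aligned}
$$

The second line also holds for $l=0$ with $\psi_0=0$.

Message $n-2$ comes from the same update as message $n$, one period earlier. Taking $l=k$ and $l=k-1$, these updates contribute at least

$$
(1-2h)\sum_{k=1}^K(\phi_k+\psi_k)+h\psi_K\ge0
$$

to the sum of (7) over all strands. Every message belongs to exactly one update. ∎

### C. Bounding a single strand

We next bound $Q_N$ from above using only the linear relations (5). For complex $Y,W$, and for $|\zeta|=1$ with $c=\operatorname{Re}\zeta$, define

$$
\Phi=\tfrac S2|Y+W|^2+\tfrac D2|Y-W|^2-t(1-c)|Y|^2+2htc\operatorname{Re}\big[\zeta(1-\zeta)Y\overline W\big], \tag{8}
$$

where

$$
S=\mu(1-2hc^2)-2h\beta c(1-c),\qquad D=(\mu+\beta)(1+2hc^2).
$$

**Lemma 4.** Under Condition 1, there are $h\in[0,1/2]$ and $\eta>0$ such that $\Phi\ge\eta(|Y|^2+|W|^2)$ for all $Y,W$ and all $|\zeta|=1$.

*Proof.* See Appendix A. ∎

**Lemma 5.** For these $h$ and $\eta$, there is a constant $C$, depending only on $\mu,\gamma_p,\gamma_d$, such that for $N\ge3$,

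$$
Q_N\le C\big(\|Y_0\|^2+\|\Lambda_0\|^2\big)-\frac\eta2\sum_{n=1}^N\big(\|Y_n\|^2+\|W_n\|^2\big).
$$

*Proof.* Let $\Sigma_n=Y_n+W_n$, $\Delta_n=Y_n-W_n$, $J_n=\Lambda_n-\beta Y_n$ and $I_n=(J_n-J_{n-1})/2$. For $n\ge1$, (5) gives

$$
\begin{aligned}
J_n+J_{n-1}&=-\beta\Sigma_n,\\
\hat\Lambda_n&=I_n+\tfrac\beta2\Delta_n-\mu W_n,\\
\hat G_n&=I_n-\tfrac\beta2\Delta_n-\mu Y_n+t(Y_n-Y_{n-1}).
\end{aligned}\tag{9}
$$

Set $I_n=\Sigma_n=0$ for $n\le0$. The terms involving $I$ in the $n$th summand of (7) are

$$
(1-2h)\langle I_n,\Sigma_n\rangle+h\langle I_n-I_{n-2},\Sigma_n\rangle .
$$

The first line of (9) yields

$$
\begin{aligned}
\langle I_n,\Sigma_n\rangle&=\tfrac1{2\beta}\big(\|J_{n-1}\|^2-\|J_n\|^2\big),\\
I_n-I_{n-2}&=-\tfrac\beta2(\Sigma_n-2\Sigma_{n-1}+\Sigma_{n-2})+(-1)^nJ_0\,\mathbf 1_{n\le2}.
\end{aligned}
$$

Collecting the telescoping sum and the terms containing initial data, we obtain

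$$
Q_N=\frac{1-2h}{2\beta}\big(\|J_0\|^2-\|J_N\|^2\big)+h\langle J_0,\Sigma_2-\Sigma_1\rangle-t\langle Y_0,Y_1-hW_1-hW_3\rangle-\tilde Q. \tag{10}
$$

Here $\tilde Q$ is a shift-invariant quadratic form in the sequence $(Y_n,W_n)_{n=1}^N$, extended by zero in both directions.

Under the transform $Y=\sum_{n=1}^NY_n\zeta^n$, and likewise for $W$, a delay becomes multiplication by $\zeta$. In each coordinate, the symbol of $\tilde Q$ is the real part of

$$
\begin{aligned}
&\tfrac{h\beta}2(1-\zeta)^2|Y+W|^2+\tfrac\beta2\big(1+h(1+\zeta^2)\big)|Y-W|^2\\
&\quad+\mu\big[|Y|^2+|W|^2-2h(1+\zeta^2)\operatorname{Re}(Y\overline W)\big]-t(1-\zeta)Y\big[\overline Y-h(1+\zeta^2)\overline W\big].
\end{aligned}
$$

Since $1+\zeta^2=2c\zeta$ and $\operatorname{Re}(1-\zeta)^2=-2c(1-c)$, this real part is $\Phi$. Parseval's identity and Lemma 4 give $\tilde Q\ge\eta\sum_{n=1}^N(\|Y_n\|^2+\|W_n\|^2)$. In (10), drop the term in $\|J_N\|^2$ and bound the two inner products by Young's inequality. ∎

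### D. Synchronous and cyclic PDMM

**Theorem 2.** Let (1) have modulus $\mu>0$. Under Condition 1, both schemes satisfy

$$
\sum_{k\ge1}\sum_{i\in\mathcal V}\big(\|A_i(x_i^k-x_i^\star)\|^2+\|A_i(w_i^k-x_i^\star)\|^2\big)\le C\|\xi^0\|^2, \tag{11}
$$

where $C$ depends only on $\mu,\gamma_p,\gamma_d$. In particular, $x^k\to x^\star$.

Consequently, suppose that $\gamma_p\gamma_d\ge1/4$ or $\gamma_p\ge\mu/2$. On any given graph and under either scheme, $x^k\to x^\star$ for every problem of modulus $\mu$ and every initialization if and only if (2) holds.

*Proof.* Sum the bound of Lemma 5 over the strands with $N=2K$, apply Lemma 3, and let $K\to\infty$. This gives (11). Together with Proposition 1, it proves the equivalence for $\gamma_p\gamma_d\ge1/4$.

If $\gamma_p\ge\mu/2$ and $\gamma_p\gamma_d<1/4$, then $\mu\gamma_d<1/2$. The left side of (2) is then less than $\frac14+\frac34$, and Proposition 1 applies. ∎

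**Corollary 1.** Let (1) have modulus $\mu$ and let Condition 1 hold. If every $f_i$ has a Lipschitz gradient, then $x^k$ converges linearly.

*Proof.* Consider the states with $Y_0=0$ on every strand and $\sum_j\epsilon_{ij}A_{ij}^T(-1)^n\Lambda_0=0$ for every update of the first period. Here $n$ and $\Lambda_0$ refer to the strand on which that update answers node $j$. These states form a subspace $\mathcal U$. By (4) and (5), adding an element of $\mathcal U$ to the state changes none of the $x^k,w^k$. Hence (11) holds with $\operatorname{dist}(\xi^0,\mathcal U)$ in place of $\|\xi^0\|$, and it may be restarted at any period.

Let $\varepsilon_k$ be the sum of $\|Y\|^2+\|W\|^2$ over the messages of period $k$. In period $k+1$, (5) shows that $G_n-(-1)^n\Lambda_{2k}$ is of order $(\varepsilon_k+\varepsilon_{k+1})^{1/2}$. Also, $\sum_j\epsilon_{ij}A_{ij}^TG_n=\nabla f_i(x_i^+)-\nabla f_i(x_i^\star)$. All equations defining $\mathcal U$ therefore hold at $\xi^k$ up to this order. Thus $\operatorname{dist}(\xi^k,\mathcal U)^2=O(\varepsilon_k+\varepsilon_{k+1})$.

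The tails $E_k=\sum_{l\ge k}\varepsilon_l$ then satisfy $E_{k+2}\le C'(E_k-E_{k+2})$, so they decay geometrically. ∎

**Remark 1.** With $\pi=\gamma_p\gamma_d$, inequality (2) says $\mu\gamma_d>\frac12\big(\sqrt{1+(1-\pi)^2}-\pi\big)$. This threshold is at least $\frac12\big((2-\pi)/\sqrt2-\pi\big)$. For $\pi<1/4$, the threshold $(4-6\pi)/5$ in Condition 1(b) is therefore less than $1.14$ times the necessary one.

**Remark 2.** Averaging on the grid of [1] has modulus $1/4$. Theorem 2 guarantees convergence there for $\gamma_p=\gamma_d\ge0.81$. The divergent pair $(0.5,0.5)$ reported in [1] violates (2).

## V. Application to Distributed Averaging

In this section, we determine when the fastest pair lies on the curve. For the synchronous scheme, let $\varrho(\gamma_p,\gamma_d)$ be the supremum of $\limsup_k\|x^k-x^\star\|^{1/k}$ over all initializations.

### A. Problem formulation

Consider scalar consensus with $f_i(x)=\frac12q_id_i(x-\tau_i)^2$ and $q_i>0$. Ordinary averaging has $q_i=1/d_i$. Let $M$ be the matrix that averages over neighbors. Define

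$$
e_i=x_i-x_i^\star,\quad \omega_i=w_i-x_i^\star,\quad \ell_i=\frac1{d_i}\sum_j\Lambda_{i|j},\quad \nu_i=-\frac1{d_i}\sum_j\Lambda_{j|i},
$$

where $\Lambda_{i|j}$ belongs to the current message from $i$ to $j$. Averaging (5) and using (4) gives

$$
\begin{aligned}
(q_i+\alpha)e_i^+&=\alpha(Me)_i+\nu_i,& \ell_i^+&=q_i\omega_i^+,\\
(q_i+\beta)\omega_i^+&=\beta(Me)_i+\nu_i,& \nu_i^+&=\ell_i-\beta e_i+\beta(M\omega^+)_i .
\end{aligned}\tag{12}
$$

The identity

$$
\sum_id_i(\phi_i\ell_i+\psi_i\nu_i)=\sum_i\sum_{j\in\mathcal N_i}\Lambda_{i|j}(\phi_i-\psi_j)
$$

determines which states $(e,\ell,\nu)$ are attainable. The only restriction is $\nu=-\sigma\ell$ on the eigenspaces of $M$ with eigenvalue $\sigma=\pm1$. Moreover, an eigenvector of (12) with $e=0$ has $\nu=0$, and then $\ell=0$. Thus $\varrho$ is the spectral radius of (12) on the attainable states.

Suppose that all $q_i$ equal $q$. On an eigenspace with $\sigma=\pm1$, the pair $(e,\ell)$ is multiplied by $\sigma\Gamma(q)$, where

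$$
\Gamma(q)=\begin{pmatrix}\dfrac{\alpha}{q+\alpha}&-\dfrac1{q+\alpha}\\[2mm] \dfrac{q\beta}{q+\beta}&-\dfrac q{q+\beta}\end{pmatrix}. \tag{13}
$$

For $|\sigma|<1$, divide $\alpha$, $\beta$ and the multipliers by $q$, so that $q=1$. The eigenvalues of (12) are then the roots of

$$
p_\sigma(z)=(1+\beta)z\big[(1+\alpha)z^2-\alpha\sigma z+\beta\big]-(1+\beta\sigma z)\big[(1+\alpha)z+t\sigma\big]. \tag{14}
$$

### B. Optimal parameters

Let $\sigma_0$ be the smallest modulus of an eigenvalue of $M$, and let $\sigma_1$ be the largest modulus below $1$.

**Theorem 3.** Let $q_i=\mu$ for all $i$, as in averaging on a $d$-regular graph with $\mu=1/d$. Suppose that $\sigma_1$ exists and is positive. Set

$$
\gamma^\star=\frac{\mu}{\sqrt{1-\sigma_1^2}},\qquad r=\frac{\sigma_1}{1+\sqrt{1-\sigma_1^2}} .
$$

1. We have $\varrho(\gamma^\star,1/\gamma^\star)=r$. Every other pair with $\gamma_p\gamma_d\ge1$ has $\varrho>r$.
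2. The pair $(\gamma^\star,1/\gamma^\star)$ is the unique minimizer of $\varrho$ over all positive pairs if
$$
\sigma_0^2\le1-\sqrt{1-\sigma_1^2}. \tag{15}
$$
3. If (15) fails, some pair with $\gamma_p\gamma_d<1$ has $\varrho<r$.

*Proof.* See Appendix B. ∎

The value $r$ is the classical factor of the second-order Richardson iteration [13]. See [14] for related tuning results for relaxed ADMM. The new content of Theorem 3 is the comparison with all pairs off the curve.

**Corollary 2.** For each $d\ge2$, the fastest pair for averaging lies on the curve for all but finitely many connected $d$-regular graphs. On every complete graph with at least three nodes, a pair below the curve is faster than all pairs on it.

*Proof.* The mean squared eigenvalue of $M$ is $1/d$, so $\sigma_0^2\le1/d$. By the Alon–Boppana bound [15], $\sigma_1\ge2\sqrt{d-1}/d-o(1)$ as the graph grows. The right side of (15) is then at least $2/d-o(1)$. On a complete graph, $0<\sigma_0=\sigma_1<1$, and (15) fails. ∎

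### C. Polynomial gains off the curve

The second penalty can matter much more when degrees or curvatures vary. We first consider a pair above the curve.

**Proposition 2.** For averaging on the complete bipartite graph $K_{2,n}$, $n\ge2$,

$$
\varrho(1,2)^2\le\frac12,\qquad\text{whereas}\qquad\varrho(\gamma,1/\gamma)^2\ge\frac{\sqrt n-\sqrt2}{\sqrt n+\sqrt2}\quad\text{for all }\gamma>0 .
$$

*Proof.* The two sides have $q=1/n$ and $q=1/2$. On vectors supported on one side with zero mean, $M$ vanishes. By (14) with $\sigma=0$, the nonzero eigenvalues there satisfy

$$
z^2=\frac q{q+\beta}-\frac\beta{q+\alpha}. \tag{16}
$$

On the curve, this is $(q-\gamma)/(q+\gamma)$. The larger of its two moduli is smallest at $\gamma=1/\sqrt{2n}$, which gives the lower bound.

For $\alpha=1$ and $\beta=1/2$, the values of (16) are $1/6$ and $\frac2{n+2}-\frac n{2(n+1)}$. Both have modulus at most $1/2$. The remaining states are constant on each side. Two iterations act on them by $\Gamma(1/2)\Gamma(1/n)$ and by the reversed product. With $a=n/(n+1)$ and $b=1/(n+2)$, these matrices have trace $\frac5{12}a+\frac13b\in(0,\frac12]$ and determinant $ab/6\in(0,\frac1{24}]$. Their eigenvalues therefore have modulus at most $1/2$. ∎

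The modes with $z^2\approx-1$ in this example can also be damped by averaging the iteration as in [2]. In the next example, averaging does not help.

**Proposition 3.** Consider consensus between two nodes whose functions are quadratic with a common Hessian. Let its extreme eigenvalues be $\kappa^{-1/2}$ and $\kappa^{1/2}$, where $\kappa>1$. Then

$$
\varrho(\kappa^{-1/4},\kappa^{-1/4})^2\le\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1},\qquad\text{whereas}\qquad\varrho(\gamma,1/\gamma)\ge\frac{\kappa^{1/2}-1}{\kappa^{1/2}+1}\quad\text{for all }\gamma>0 .
$$

The lower bound persists if the iteration on the curve is averaged with the identity.

*Proof.* The iteration splits into the blocks $\pm\Gamma(q)$, where $q$ runs over the eigenvalues of the Hessian. On the curve, their eigenvalues are $0$ and $\pm(\gamma-q)/(\gamma+q)$. This gives the lower bound. Averaging only moves the positive eigenvalue toward $1$.

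Now let $\alpha=1/\beta=\kappa^{-1/4}$ and $s^2=(1-\alpha)/(1+\alpha)$ with $s>0$. The eigenvalues of $\Gamma(q)$ solve

$$
(q+q^{-1}+\alpha+\beta)z^2-(q^{-1}-q)z+t=0 .
$$

Their product is positive and at most $t/(2+\alpha+\beta)=s^2$. It remains to check that the left side is nonnegative at $z=\pm s$. Put $u=|q^{-1}-q|\le t(\alpha+\beta)$. Since $q+q^{-1}\ge u$, the left side is at least $t-us(1-s)$. Finally,

$$
us(1-s)\le t(\alpha+\beta)\frac{1-s^2}2=t\,\frac{1+\alpha^2}{1+\alpha}\le t .\qquad∎
$$

The exponent $1/4$ also appears in optimized Schwarz methods with two Robin parameters [16]. Here it arises with the same parameters at both nodes.

## VI. Conclusion

We have shown that the dual penalty of PDMM is a useful parameter in its own right. Choosing it above the curve gives last-iterate convergence of the cyclic scheme for all convex functions. Strong convexity extends the region below the curve, up to a boundary that does not depend on the graph or on the updating scheme. For averaging on large regular graphs of fixed degree, the curve contains the fastest pair, in line with the observation in [1]. On other problems, restricting to the curve can cost a polynomial factor. Whether (2) is also sufficient for $\gamma_p\gamma_d<1/4$ remains open.

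## Appendix A: Proof of Lemma 4

If $t\le0$, take $h=0$. Then $\Phi\ge\mu(|Y|^2+|W|^2)$.

Assume $t>0$. Write $2\Phi=F_{11}|Y|^2+F_{22}|W|^2+2\operatorname{Re}(F_{12}Y\overline W)$, where

$$
F_{22}=S+D,\qquad F_{11}=F_{22}-2t(1-c),\qquad F_{12}=S-D+2htc\,\zeta(1-\zeta).
$$

We have $\operatorname{Re}[\zeta(1-\zeta)]=(1-c)(1+2c)$ and $|1-\zeta|^2=2(1-c)$. Hence

$$
\begin{aligned}
\det F&=4SD-2(1-c)\Omega,\\
\Omega&=t(S+D)+2htc(1+2c)(S-D)+(2htc)^2 .
\end{aligned}\tag{17}
$$

For fixed $h$, the form $\Phi$ is linear in $(\mu,\beta,t)$, so we may scale to $\beta=1$. We first prove $\Phi\ge0$ at the threshold value of $\mu$.

*Case (a).* Let $q>0$ solve $\alpha+2q(\alpha+q)=1$. Condition 1(a) says that $q\le1/2$ and $\mu>q$. Put $m=1+2q$, so that $t=2q(1+q)/m$. Choose

$$
h=qm/2\le1/2 .
$$

At $\mu=q$, substitution gives $F_{22}=m(1-qc+2qc^2)>0$ and

$$
\begin{aligned}
SD&=q(1+q)\big[1-mc+mc^2-qm^2c^3+q(1-q)m^2c^4\big],\\
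\Omega&=2q(1+q)\big[1-2qc-q^2(1-2q^2)c^2-2q^2(1+q)mc^3-4q^3mc^4\big].
\end{aligned}
$$

Therefore $\det F=4q(1+q)c^2\chi(c)$, where $\chi(c)=\chi_0-\chi_1c+\chi_2c^2-\chi_3c^3$ and

$$
\chi_0=1+q^2(1-2q^2),\quad\chi_1=q(1+3q)(1-2q^2),\quad\chi_2=q(1-q)m,\quad\chi_3=4q^3m .
$$

All four numbers are positive, so $\chi(c)>0$ for $c\le0$. Moreover, $\chi(1)=1-q^2m^2\ge0$ and $\chi_0-\chi_1=1-qm(1-2q^2)>0$. For $0\le c\le1$, it follows that

$$
\chi(c)=c^3\chi(1)+(1-c)\big[\chi_0+(\chi_0-\chi_1)(c+c^2)+\chi_2c^2\big]\ge0 .
$$

Thus $\Phi\ge0$ at $\mu=q$.

*Case (b).* Take $h=1/2$. Case (a) with $q=1/2$ gives $\Phi\ge0$ at $(\mu,\beta,t)=(\frac12,1,\frac34)$. At $(\mu,\beta,t)=(4,5,5)$, we have $F_{22}=13-5c+10c^2>0$, and (17) gives

$$
\det F=(1-c)\big[16c^4+36c^2(1+2c)^2+(108c^2+64c+14)\big]\ge0,
$$

because the last quadratic has negative discriminant. By linearity, $\Phi\ge0$ on the segment from $(\frac12,1,\frac34)$ to $(\frac45,1,1)$. This segment is $5\mu+6\alpha=4$, $0\le\alpha\le1/4$.

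*Strict positivity.* Under Condition 1, $\mu$ exceeds the value just treated, and

$$
\frac{\partial\Phi}{\partial\mu}=\tfrac12(1-2hc^2)|Y+W|^2+\tfrac12(1+2hc^2)|Y-W|^2 .
$$

If $h<1/2$, this is uniformly positive definite and we are done.

If $h=1/2$, then $\Phi\ge0$, and a nontrivial zero requires $\zeta=\pm1$ and $Y=W$. At $\zeta=-1$ and $Y=W$, we have $\Phi=4\beta|Y|^2>0$. At $\zeta=1$ and $Y=W$, we have $\Phi=2\mu(1-2h)|Y|^2$ for every $h$. Thus, on the compact set $|\zeta|=1$, $|Y|^2+|W|^2=1$, the form $\Phi|_{h=0}$ is positive wherever $\Phi|_{h=1/2}$ vanishes. Since $\Phi$ is affine in $h$, it is positive on this whole set for $h$ slightly below $1/2$. ∎

## Appendix B: Proof of Theorem 3

Scale to $\mu=1$. Expanding (14) gives

$$
p_\sigma(z)=a_3z^3-a_2\sigma z^2+(a_1-\beta t\sigma^2)z-t\sigma,
$$

where $a_3=(1+\alpha)(1+\beta)$, $a_2=\alpha+\beta+2\alpha\beta$ and $a_1=\beta^2+t-1$. Since $p_{-\sigma}(z)=-p_\sigma(-z)$, only $|\sigma|$ matters. With $R=r^2$,

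$$
\sigma_1=\frac{2r}{1+R},\qquad\gamma^\star=\frac{1+R}{1-R},\qquad\theta:=1-\sqrt{1-\sigma_1^2}=\frac{2R}{1+R}<\sigma_1^2 .
$$

At $\alpha=\beta=\gamma^\star$, the nonzero roots solve $(1+\alpha)z^2-2\alpha\sigma z+\alpha-1=0$. For $|\sigma|\le\sigma_1$, the discriminant is nonpositive and the roots have modulus $r$. The eigenvalues of $\Gamma(1)$ are $0$ and $R<r$. Hence $\varrho=r$ at this pair.

For a general pair, define

$$
\begin{aligned}
E&=a_3R-a_1,& U&=2+\theta\beta,\\
V&=\beta+\frac{a_2R-t}{a_3R^2},& X&=a_3R(1+R)-a_2R+t .
\end{aligned}
$$

Using $a_3+a_1-a_2=t(1+\beta)$, we obtain

$$
p_{\sigma_1}(r)=-r\,\frac{1-R}{1+R}\,(E+tU), \tag{18}
$$

$$
X=R(E+tU)+\frac{1-R}2\,tU,\qquad\theta V=U-\frac{2X}{a_3R(1+R)} . \tag{19}
$$

Vieta's formulas for the roots $z_1,z_2,z_3$ of $p_\sigma$ give

$$
\prod_{i<j}\Big(1-\frac{z_iz_j}R\Big)=\frac{E+t\sigma^2V}{a_3R}. \tag{20}
$$

Suppose that $\varrho\le r$. Then $p_{\sigma_1}(r)\ge0$, the product (20) is nonnegative for $\sigma=\sigma_0,\sigma_1$, and $|t|\sigma_1\le a_3r^3$. In other words,

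$$
E+tU\le0,\qquad E+t\sigma^2V\ge0\ \ (\sigma=\sigma_0,\sigma_1),\qquad2|t|\le a_3R(1+R). \tag{21}
$$

*Part 1.* If $t=0$, then (21) forces $E=0$, that is, $\alpha=\gamma^\star$. If $t<0$, then (19) gives $X<0$ and $\theta V>U>0$. Hence $\sigma_1^2V>U$ and $E+t\sigma_1^2V<E+tU\le0$. This contradicts (21).

*Part 2.* It remains to exclude $t>0$ when $\sigma_0^2\le\theta$. In that case, (21) gives $\sigma_0^2V\ge U>0$. Thus $V>0$ and $\theta V\ge U$, so $X\le0$ by (19). On the other hand,

$$
E+tU\ge t(U-\theta V)=\frac{2tX}{a_3R(1+R)} .
$$

Substituting this into the first identity of (19) yields

$$
X\Big(1-\frac{2t}{a_3(1+R)}\Big)\ge\frac{1-R}2\,tU>0 .
$$

The factor in parentheses is at least $1-R$ by (21). Hence $X>0$, a contradiction.

*Part 3.* Let $\sigma_0^2>\theta$. At $(\alpha,t)=(\gamma^\star,0)$, we have $E=X=0$, $\theta V=U$, and $\partial E/\partial\alpha=-2$ with $t$ held fixed. Choose a constant $b$ strictly between the values of $U$ and $\sigma_0^2V$ at this point. By the implicit function theorem, for small $t>0$ there is an $\alpha$ near $\gamma^\star$ with $E=-bt$. Then $E+tU<0$, and $E+t\sigma^2V>0$ for all $|\sigma|\ge\sigma_0$.

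Fix $\sigma\in[\sigma_0,\sigma_1]$. Since $t>0$, both $p_\sigma(r)$ and $-p_\sigma(-r)$ are at least $p_{\sigma_1}(r)$, which is positive by (18). For small $t$, one root is near $0$, and the other two have product near $R$. By (20), this product is less than $R$. If these two roots are nonreal, both have modulus less than $r$. If they are real, they have the same sign and at least one lies in $(-r,r)$. The signs of $p_\sigma(\pm r)$ then place the other there as well.

The eigenvalues of $\Gamma(1)$ remain near $0$ and $R$. Since $M$ has finitely many eigenvalues, $\varrho<r$ for all sufficiently small $t>0$ along this family. ∎
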